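# A Commutator Proof for the Feedback Particle Filter with Observed Signal Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback particle filters represent a filtering distribution as the conditional law of a McKean–Vlasov process. Nüsken, Reich and Rozdeba constructed such a filter for correlated model and measurement errors. It contains an additional drift, and they verified its exactness by a calculation in coordinates. In this paper, we give a shorter proof. The additional drift is a commutator of vector fields, and adding it makes the feedback part of the generator factorise. The gain equation then yields the Kushner–Stratonovich equation directly. The proof allows any solution of the gain equation and needs neither densities nor nondegenerate model noise.

**Keywords:** continuous-time data assimilation, feedback particle filter, correlated noise, McKean–Vlasov equations, Lie bracket

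## 1. Introduction

This paper is motivated by the problem of tracking a diffusion from partial and noisy measurements of its increments. The noise that drives the signal then also enters the data, so that model and measurement errors are correlated. The posterior obeys a Kushner–Stratonovich equation with an additional gradient term [2, Section 3.8].

McKean–Vlasov representations of the posterior go back to [3] and to the feedback particle filter of [4]. For uncorrelated errors, short proofs of exactness are known. The argument in [5] lets the gain act as a vector field $K$ on a test function $\phi$, and tests the gain equation against both $\phi$ and $K\phi$; see also [6]. A stochastic innovation is treated in [7, Lemma 4.5].

Nüsken, Reich and Rozdeba [1, Lemma 3] extended the filter with stochastic innovation to correlated errors, which required a new drift term $\Omega_t$. Their proof converts the particle equation to Itô form and matches coefficients in index notation. Other filters for correlated errors followed. The scalar case is studied in [8], and the framework of [9] is extended to correlated noise in [10]. A fully Stratonovich variant, whose drift solves a second partial differential equation, is analysed in [11] through the unnormalised conditional law.

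In this paper, we observe that $\Omega_t$ is a sum of Lie brackets. This reduces the effect of the correlation to a one-line operator identity, after which the testing argument of [5,6] completes the proof. The theorem is due to [1]. Our contribution is the commutator identity and its use, which we have not seen in earlier work.

## 2. Mathematical problem formulation

The signal $X_t\in\mathbb R^{N_x}$ and the data $Y_t\in\mathbb R^{N_y}$, $t\in[0,T]$, satisfy

$$
{\rm d}X_t=f(X_t)\,{\rm d}t+G\,{\rm d}W_t,\qquad {\rm d}Y_t=H\,{\rm d}X_t+R^{1/2}{\rm d}V_t. \tag{1}
$$

Here $W$ and $V$ are standard Brownian motions, $X_0$, $W$ and $V$ are independent, and $Y_0$ is deterministic. Put

$$
h=Hf,\qquad Q=GG^{\rm T},\qquad S=QH^{\rm T},\qquad C=HQH^{\rm T}+R,\qquad \mathcal L=f\cdot\nabla+\tfrac12\,Q:\nabla\nabla .
$$

As in [1], we assume that (1) has unique strong solutions and that $C$ is invertible. The matrices $Q$ and $R$ may be singular. Writing $\pi[\phi]=\int\phi\,{\rm d}\pi$, the Kushner–Stratonovich equation for (1) is

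$$
{\rm d}\pi_t[\phi]=\pi_t[\mathcal L\phi]\,{\rm d}t+\pi_t\big[(h-\pi_t[h])\phi+S^{\rm T}\nabla\phi\big]^{\rm T}C^{-1}\big({\rm d}Y_t-\pi_t[h]\,{\rm d}t\big),\qquad\phi\in C_c^\infty. \tag{2}
$$

We use two standard rules of stochastic calculus. Repeated indices are summed throughout.

**Chain rule.** A vector field $v$ is identified with the operator $v\phi=v\cdot\nabla\phi$, and products of vector fields denote compositions of operators. Following [1], the symbol $\circ$ applies the Stratonovich correction to the state argument only:

$$
v_t(\xi_t)\circ{\rm d}\zeta_t:=v_t(\xi_t)\,{\rm d}\zeta_t+\tfrac12\,\partial_lv_t(\xi_t)\,{\rm d}\langle\xi^l,\zeta\rangle_t .
$$

If ${\rm d}\xi=b\,{\rm d}t+v_\alpha\circ{\rm d}\zeta^\alpha$ with continuous semimartingales $\zeta^\alpha$, then Itô's formula reads

$$
{\rm d}\phi(\xi)=b\phi\,{\rm d}t+v_\alpha\phi\,{\rm d}\zeta^\alpha+\tfrac12\,v_\beta v_\alpha\phi\,{\rm d}\langle\zeta^\alpha,\zeta^\beta\rangle. \tag{3}
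$$

Indeed, the product rule splits the last term into the correction just defined and the usual Hessian term.

**Averaging.** A particle $\widetilde X$ has its own initial value $\widetilde X_0$ and its own copies $\widetilde W,U$ of $W,V$. These three are independent of each other and of $(X_0,W,V)$, and $\widetilde X$ is adapted to the filtration that they generate together with $Y$. Let $\widetilde{\mathbb E}$ denote integration over $(\widetilde X_0,\widetilde W,U)$ only. Then $\widetilde\pi_t[\phi]=\widetilde{\mathbb E}\,\phi(\widetilde X_t)$ defines the law of $\widetilde X_t$ given $Y_{[0,t]}$. For progressively measurable $g$,

$$
\widetilde{\mathbb E}\int_0^tg\,{\rm d}Y=\int_0^t\widetilde{\mathbb E}[g]\,{\rm d}Y,\qquad
\widetilde{\mathbb E}\int_0^tg\,{\rm d}\widetilde W=0,\qquad\widetilde{\mathbb E}\int_0^tg\,{\rm d}U=0, \tag{4}
$$

provided that $\int_0^T(\widetilde{\mathbb E}|g_s|^2+|h(X_s)|^2)\,{\rm d}s<\infty$ a.s. This is immediate for bounded step processes. The general case follows by stopping when the last integral reaches $n$ and approximating $g$ in $L^2$.

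We prove the theorem in Section 3 and apply it to unknown parameters in Section 4. Appendix A is a supplement that is not used in either section.

## 3. State estimation for noisy data

### 3.1. Generalised feedback particle filter formulation

The gain $K_t(x)\in\mathbb R^{N_x\times N_y}$ is progressively measurable with respect to the filtration of $Y$ and continuously differentiable in $x$. We make explicit the integrability that is tacit in [1]: for every ball $B$, almost surely,

$$
\int_0^T\Big(|h(X_t)|^2+\widetilde\pi_t\Big[\,|h|+\mathbf 1_B\,(1+|K_t|)\big(|f|+|K_t|+|\nabla K_t|\big)\Big]\Big)\,{\rm d}t<\infty .
$$

Its only role is to ensure that the integrals below exist and can be averaged.

**Theorem 1** (Feedback particle filter with correlated innovation [1, Lemma 3]). *Let $\widetilde X$ solve*

$$
\begin{aligned}
{\rm d}\widetilde X_t&=f(\widetilde X_t)\,{\rm d}t+G\,{\rm d}\widetilde W_t+K_t(\widetilde X_t)\circ{\rm d}I_t+\Omega_t(\widetilde X_t)\,{\rm d}t,\\
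{\rm d}I_t&={\rm d}Y_t-\big(h(\widetilde X_t)\,{\rm d}t+HG\,{\rm d}\widetilde W_t+R^{1/2}{\rm d}U_t\big),
\end{aligned} \tag{5}
$$

*where $\Omega_t^i=-\frac12S^{lj}\,\partial_lK_t^{ij}$ and, in the sense of distributions,*

$$
\nabla\cdot\big(\widetilde\pi_t\,(K_tC-S)\big)=-\widetilde\pi_t\,\big(h-\widetilde\pi_t[h]\big)^{\rm T}. \tag{6}
$$

*Then $\widetilde\pi_t$ satisfies (2). It therefore coincides with the solution to (2) that has the same initial distribution.*

As in [1], speaking of *the* solution takes uniqueness for (2) as given. Appendix A identifies $\widetilde\pi_t$ with the posterior without this convention.

**Proof.** We suppress $t$. Let $K_j$, $S_j$ and $D_j=C^{lj}K_l-S_j$ be the columns of $K$, $S$ and $KC-S$, regarded as vector fields. Equation (6) means that

$$
\widetilde\pi[D_j\psi]=\widetilde\pi\big[(h^j-\widetilde\pi[h^j])\,\psi\big] \tag{7}
$$

for all $\psi\in C_c^\infty$, and hence, by mollification, for all $\psi\in C^1_c$. Since the fields $S_j$ are constant, the definition of $\Omega$ says that

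$$
\Omega=\tfrac12\,(K_jS_j-S_jK_j). \tag{8}
$$

In (5), the process $G\widetilde W$ drives the coordinate fields and $I$ drives the fields $K_j$. Their covariations are $\langle G\widetilde W,G\widetilde W\rangle_t=Qt$, $\langle G\widetilde W,I\rangle_t=-St$ and $\langle I,I\rangle_t=2Ct$. The chain rule (3) therefore gives

$$
{\rm d}\phi(\widetilde X)=\mathcal M\phi\,{\rm d}t+K_j\phi\,{\rm d}I^j+\nabla\phi^{\rm T}G\,{\rm d}\widetilde W,
$$

where, by (8),

$$
\boxed{\;\mathcal M=\mathcal L+C^{lj}K_lK_j-\tfrac12(K_jS_j+S_jK_j)+\Omega=\mathcal L+D_jK_j.\;} \tag{9}
$$

Insert ${\rm d}I$ from (5), average with (4), and apply (7) to $\psi=K_j\phi$:

$$
\begin{aligned}
{\rm d}\widetilde\pi[\phi]&=\widetilde\pi[\mathcal L\phi]\,{\rm d}t+\widetilde\pi[K_j\phi]\,{\rm d}Y^j+\widetilde\pi\big[(D_j-h^j)K_j\phi\big]\,{\rm d}t\\
&=\widetilde\pi[\mathcal L\phi]\,{\rm d}t+\widetilde\pi[K_j\phi]\,\big({\rm d}Y^j-\widetilde\pi[h^j]\,{\rm d}t\big).
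\end{aligned} \tag{10}
$$

This is (2), because (7) with $\psi=\phi$ reads $C\,\widetilde\pi[K^{\rm T}\nabla\phi]=\widetilde\pi\big[(h-\widetilde\pi[h])\phi+S^{\rm T}\nabla\phi\big]$. ∎

**Remark 1.** Identity (9) explains where $\Omega$ comes from. Stratonovich calculus produces the symmetrised product of $K_j$ and $S_j$, whereas (7) applies when $K_j$ acts on $\phi$ first. The drift $\Omega$ is the difference between these two orderings.

**Remark 2.** If (8) is taken as the definition of $\Omega$, then $G$ need not be constant. Consider

$$
{\rm d}X=f\,{\rm d}t+G_k\circ{\rm d}W^k,\qquad {\rm d}Y=h(X)\,{\rm d}t+\Sigma\,{\rm d}W+R^{1/2}{\rm d}V,
$$

with smooth $f,G_k,h$ and a constant matrix $\Sigma$. Put $\mathcal L=f+\frac12G_kG_k$, $S_j=\Sigma^{jk}G_k$ and $C=\Sigma\Sigma^{\rm T}+R$. In (5), use the model noise $G_k\circ{\rm d}\widetilde W^k$ and replace $HG$ by $\Sigma$. Then (9) and (10) hold unchanged.

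### 3.2. Discussion

The proof shares its outer frame with [1,5,6]: apply Itô's formula, average, and test the gain equation. What it removes is the calculation inside this frame. The proof in [1] derives the Itô drift of the particle, computes its covariation matrix, and expands the conditional law into gradient and Hessian terms. It then recovers those terms by an integration by parts in coordinates. These steps, equations (48)–(53) and (56) there, are replaced by (8)–(10).

In particular, the operator $D_jK_j$ is never expanded, so nothing has to be reassembled. Neither a density nor an unnormalised law as in [11] is introduced. Compared with the uncorrelated case $S=0$, the only additional work is the cancellation of $K_jS_j$ in (9).

## 4. Combined state and parameter estimation

Suppose that the drift $f(x,a)$ depends on an unknown parameter $a$. The extended state $(x,a)$ satisfies a system of the form (1), with coefficients

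$$
\begin{pmatrix}f\\0\end{pmatrix},\qquad\begin{pmatrix}G\\0\end{pmatrix},\qquad\begin{pmatrix}H&0\end{pmatrix}.
$$

Since $Q$ may be singular, Theorem 1 applies and covers the combined estimation problem of [1, Section 5].

Singular laws are allowed as well. For noiseless data, that is, $H={\rm Id}$, $R=0$ and $\widetilde X_0=X_0=Y_0$, take the gain with $x$-block ${\rm Id}$ and $a$-block $K_t(a)$. Then $\Omega_t=0$ and $\widetilde X_t=Y_t$, and the parameter component evolves by ${\rm d}\widetilde A_t=K_t(\widetilde A_t)\circ{\rm d}I_t$. This is the parameter filter [1, equation (17)] with stochastic innovation.

## 5. Conclusions

We have derived the exactness of the correlated feedback particle filter from the factorisation (9). The same identity accounts for the additional drift and extends to state-dependent model noise. As in [1], the result concerns a given solution of the McKean–Vlasov equation. The existence of such solutions is a separate question.

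## Appendix A. Identification with the posterior

This appendix goes beyond what is proved in [1]. We show that $\widetilde\pi_t$ is the posterior without assuming uniqueness for (2). The stopping and continuation argument is adapted from Kurtz and Ocone [12].

We use one classical fact about linear Fokker–Planck equations [13, Chapter 4, Section 9]. Suppose that an SDE with continuous coefficients has a unique global strong solution from every initial point, with generator $\mathcal A$ and semigroup $P_t$. If a weakly continuous family of probability measures satisfies $m_t[F]=m_s[F]+\int_s^tm_r[\mathcal AF]\,{\rm d}r$ for all $t\in[s,T]$ and $F\in C_c^\infty$, then $m_t=m_sP_{t-s}$.

**Lemma A1** (Exactness). *In the setting of Theorem 1, let $f$ be continuous and let $\widetilde X_0$ have the law of $X_0$. Assume that $\mathbb E\int_0^T|h(X_t)|^2\,{\rm d}t<\infty$ and that $\int_0^T|\widetilde\pi_t[h]|^2\,{\rm d}t<\infty$ a.s. Then, for every $t$, almost surely $\widetilde\pi_t=\pi_t:={\rm Law}(X_t\mid Y_{[0,t]})$.*

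**Proof.** Regard $Z=(X,Y)$ as a signal of the form (1) whose second component is observed without further noise. Let $\mathcal A$ and $P_t$ be its generator and semigroup. For this system, $h$ and $C$ are unchanged and $S$ becomes $\binom SC$. The pair $\widetilde Z=(\widetilde X,Y)$ solves the corresponding equations (5) and (6), with gain $\binom{K}{\rm Id}$ and conditional law $\mu_t=\widetilde\pi_t\otimes\delta_{Y_t}$. By Theorem 1, for $F\in C_c^\infty$, the bounded process

$$
\mu_t[F]-\mu_0[F]-\int_0^t\mu_r[\mathcal AF]\,{\rm d}r \tag{A1}
$$

is a stochastic integral against ${\rm d}Y-\widetilde\pi[h]\,{\rm d}t$.

By Lévy's characterisation, $Y_t-Y_0-\int_0^t\pi_r[h]\,{\rm d}r$ is a Brownian motion with covariance $C$ in the filtration of $Y$. Write $\widetilde\pi_t[h]-\pi_t[h]=\beta_t(Y)$ with a nonanticipating functional $\beta$, and set

$$
\tau=T\wedge\inf\Big\{t:\int_0^t|\beta_r(Y)|^2\,{\rm d}r\ge n\Big\}.
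$$

Girsanov's theorem gives a probability measure $\mathbb P'$ under which $Y$ has drift $\widetilde\pi[h]$ in its own filtration up to time $\tau$. Hence (A1), stopped at $\tau$, is a $\mathbb P'$-martingale in that filtration. The density of $\mathbb P'$ depends on $Y$ only, so the conditional law of $\widetilde Z$ given $Y$ is unchanged.

Let $Z'=(X',Y')$ equal $\widetilde Z$ up to time $\tau$ and afterwards follow the SDE of $Z$, driven by fresh Brownian motions. Put $N_t=F(Z'_t)-\int_0^t\mathcal AF(Z'_r)\,{\rm d}r$. For $s\le t$ and any bounded functional $\Xi$ of $Y'_{[0,s]}$,

$$
\mathbb E'[\Xi(N_t-N_s)]=\mathbb E'[\Xi(N_{t\wedge\tau}-N_{s\wedge\tau})]+\mathbb E'[\Xi(N_{t\vee\tau}-N_{s\vee\tau})]=0 .
$$

The second term vanishes by Itô's formula. In the first term, only the event $\{\tau>s\}$ contributes, and there $\Xi$ is a functional of $Y_{[0,s]}$. Conditioning on $Y$ reduces this term to an increment of the stopped martingale (A1).

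Thus, if $\Xi\ge0$ has mean one, the measures $m_t[F]=\mathbb E'[\Xi F(Z'_t)]$ solve the Fokker–Planck equation on $[s,T]$. The fact quoted above and linearity give

$$
\mathbb E'[\Xi\,\Phi(Z'_t)]=\mathbb E'[\Xi\,P_{t-s}\Phi(Z'_s)]
$$

for all bounded $\Xi$ as above and all bounded Borel $\Phi$. The process $Z$ satisfies the same identity under $\mathbb P$ and has the same initial law. Iterating over finitely many times shows that $(X'_t,Y'_{[0,t]})$ under $\mathbb P'$ has the law of $(X_t,Y_{[0,t]})$ under $\mathbb P$.

Finally, let $\Gamma_n=\{y:\int_0^t|\beta_r(y)|^2\,{\rm d}r<n\}$. The events $\{Y'\in\Gamma_n\}$ and $\{Y\in\Gamma_n\}$ coincide, and on them $Z'=\widetilde Z$ throughout $[0,t]$. For bounded $\phi$ and any bounded functional $\Psi$ of paths on $[0,t]$ that vanishes outside $\Gamma_n$, we obtain

$$
\mathbb E[\phi(X_t)\Psi(Y)]=\mathbb E'[\phi(\widetilde X_t)\Psi(Y)]=\mathbb E'\big[\widetilde\pi_t[\phi]\Psi(Y)\big]=\mathbb E\big[\widetilde\pi_t[\phi]\Psi(Y)\big].
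$$

The outer equalities use the identity in law, and the middle one is conditioning on $Y$. Since $\mathbb P(Y\in\Gamma_n)\to1$, the claim follows. ∎

## References

1. Nüsken, N.; Reich, S.; Rozdeba, P.J. State and parameter estimation from observed signal increments. *Entropy* **2019**, *21*, 505. Numbering refers to arXiv:1903.10717.
2. Bain, A.; Crisan, D. *Fundamentals of Stochastic Filtering*; Springer, 2009.
3. Crisan, D.; Xiong, J. Approximate McKean–Vlasov representations for a class of SPDEs. *Stochastics* **2010**, *82*, 53–68.
4. Yang, T.; Mehta, P.G.; Meyn, S.P. Feedback particle filter. *IEEE Trans. Automat. Control* **2013**, *58*, 2465–2480.
5. Zhang, C.; Taghvaei, A.; Mehta, P.G. Feedback particle filter on matrix Lie groups. arXiv:1510.01259, 2015.
6. Taghvaei, A.; de Wiljes, J.; Mehta, P.G.; Reich, S. Kalman filter and its modern extensions for the continuous-time nonlinear filtering problem. arXiv:1702.07241, 2017.
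7. Reich, S. Data assimilation: The Schrödinger perspective. *Acta Numerica* **2019**, *28*, 635–711. Numbering refers to arXiv:1807.08351.
8. Luo, X.; Miao, H. Feedback particle filter with correlated noises. *Proc. IEEE Conference on Decision and Control*, 2019.
9. Pathiraja, S.; Reich, S.; Stannat, W. McKean–Vlasov SDEs in nonlinear filtering. arXiv:2007.12658, 2020.
10. Ertel, S.; Stannat, W. Analysis of the ensemble Kalman–Bucy filter for correlated observation noise. *Ann. Appl. Probab.* **2024**, *34*, doi:10.1214/23-AAP1985.
11. Coghi, M.; Nilssen, T.; Nüsken, N.; Reich, S. Rough McKean–Vlasov dynamics for robust ensemble Kalman filtering. arXiv:2107.06621, 2021.
12. Kurtz, T.G.; Ocone, D.L. Unique characterization of conditional distributions in nonlinear filtering. *Ann. Probab.* **1988**, *16*, 80–107.
13. Ethier, S.N.; Kurtz, T.G. *Markov Processes: Characterization and Convergence*; Wiley, 1986.
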